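\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\tilde O}
\allowdisplaybreaks

\title{Non-stationary Online Regression\\ with Drifting Inputs and Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for non-stationary linear regression hold for arbitrary inputs, but the forecasters that attain them store a $d\times d$ matrix. We determine what is lost without it. Suppose that over $n$ rounds the parameter has total variation $C$ and the input distribution follows a path of Wasserstein length $V$. For bounded inputs with no dominant direction and polynomial horizons $n\ge d^2(1+C)$, the minimax cumulative error with nearly linear memory is, up to logarithmic factors,
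\[
d+d^{1/3}n^{1/3}C^{2/3}+\min\Big\{d^{3/4}\,n^{1/4}(1+C)^{1/4}\,V^{1/2},\ \sqrt{n(1+C)}\Big\}.
\]
The first two terms are the rate with unlimited memory. The third is a price for input drift, paid even when the parameter never moves. Its exponents in $n$, $C$ and $V$ stay the same for all memory budgets up to $d^{2-\delta}$ bits. The optimal forecaster combines restarted averaged gradient descent with a few synthetic examples, and knows neither $C$ nor $V$. The lower bound retires correlated features on a hierarchy of time scales.
\end{abstract}

\section{Introduction}

In each round $t=1,\dots,n$, a forecaster sees an input $x_t\in\R^d$, predicts $\hat y_t$, and then sees $y_t=x_t^\top\theta_t+Z_t$. Its cumulative error is
\[
R_n:=\sum_{t=1}^n\E\big[(\hat y_t-x_t^\top\theta_t)^2\big].
\]
The inputs are independent, with laws $P_t$ and second moments $\Sigma_t=\E[x_tx_t^\top]$. The sequence $(P_t,\theta_t)$ is unknown and fixed in advance. The noises are centered, $1$-sub-Gaussian, and independent of each other and of the inputs. We write $|\cdot|$ for the Euclidean norm and assume
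\[
|x_t|\le1,\qquad |\theta_t|\le 1,\qquad \Sigma_t\preceq\frac\kappa d\,\Id,\qquad TV(\theta_{1:n}):=\sum_{t=2}^n|\theta_t-\theta_{t-1}|\le C .
\]
Here $1\le\kappa\le d$, and $\kappa=d$ is no restriction. The matrices $\Sigma_t$ may be singular.

We measure the drift of the inputs in the same way as that of the parameter. Let $\|\cdot\|$ be the operator norm. For an integer $1\le k\le d$, put $\|A\|_{(k)}=\max\{\|A\|,\|A\|_F/\sqrt k\}$ and
\begin{equation}\label{eq:tvk}
TV_k(\Sigma_{1:n}):=\min\Big\{\sum_{t=2}^n\|D_t-D_{t-1}\|_{(k)}:\ D_t\in\R^{d\times d},\ D_t^\top D_t=\Sigma_t\Big\}.
\end{equation}
The main case is $k=1$. Then \eqref{eq:tvk} is the Bures length of the path $\Sigma_{1:n}$, which is at most the Wasserstein length $\sum_tW_2(P_t,P_{t-1})$ \cite{gelbrich}.

An \emph{$M$-bit forecaster} keeps a state in $\{0,1\}^M$ between rounds. Its prediction is a function of the state and $x_t$, and its next state is a function of the state, $x_t$ and $y_t$. These functions are arbitrary measurable maps, which may depend on $t$ and on a random seed.

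Throughout, $d\ge2$ and $n\ge d^2(1+C)$, so that $dC\le(dnC^2)^{1/3}\le\sqrt{nC}$. The symbol $\lesssim$ hides absolute constants, $\tO$ also hides powers of $\log n$, and $\|v\|_A^2=v^\top Av$.

\paragraph{Related Works}
Online gradient descent stores one vector and has error $O(\sqrt{n(1+C)})$ \cite{zinkevich}; see also \cite{besbes}. Baby and Wang \cite{bw19} obtained the faster rate $n^{1/3}C^{2/3}$ for scalar sequences. Raj, Gaillard and Saad \cite{rgs}, our starting point, extended it to regression, with variation measured in $\ell_1$, by aggregating restarted second-order learners \cite{hs,zhang18}. The rate also holds for adversarial outputs \cite{bw21,zzs}, and Li et al.\ \cite{li} proved that the minimax dynamic regret is $\tilde\Theta(d+d^{1/3}n^{1/3}C^{2/3})$. These fast rates do not depend on how the inputs drift. The corresponding regression algorithms store at least order $d^2$ numbers. In the experiments of \cite{rgs}, where the inputs are i.i.d., a first-order subroutine also stays below the fast rate. This leaves open when the matrix is needed.

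Memory lower bounds for learning were initiated by Raz \cite{raz}. They are known for high-precision regression with i.i.d.\ Gaussian inputs \cite{ssv,openai}, streaming linear prediction \cite{dks}, continual learning \cite{cpp}, convex optimization \cite{marsden,menart} and feasibility problems \cite{blanchard,yu}. Forgetting across linear regression tasks is analyzed in \cite{evron}, and first-order tracking under strong convexity in \cite{cutler}. To our knowledge, no earlier work determines the error of bounded-memory forecasters as a function of the input drift.

\paragraph{Contributions}
We prove matching upper and lower bounds in all of $n$, $d$, $C$ and $V$. For $\kappa=1$, memory $dk\,\mathrm{polylog}(n)\le d^{2-\delta}$, polynomial horizons and $TV_k(\Sigma_{1:n})\le V$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax error is
\begin{equation}\label{eq:rate}
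\tilde\Theta\Big(d+(dnC^2)^{1/3}+\min\Big\{d^{3/4}\big(n(1+C)V^2\big)^{1/4},\sqrt{n(1+C)}\Big\}\Big).
\end{equation}
For example, take $k=1$ and $n\ge d^3$. A fixed parameter and a unit of input drift give error $\tilde\Theta(d^{3/4}n^{1/4})$, against $\tO(d)$ with unlimited memory. For $C=1$, the fast rate survives in nearly linear memory exactly when $V=\tO((n/d^5)^{1/6})$. We also determine the minimax error in terms of the number of changes of the input law (Corollary~\ref{cor:switch}).

\section{Warm-up: A Fixed Parameter and Drifting Inputs}

This section explains the exponent $1/4$ informally, for $C=0$ and $k=1$. The proofs do not rely on it.

\subsection{Retiring Features}\label{sec:retire}
Let $x_t=\tau(e_i,A^\top e_i)$, where $i$ is uniform among $d/2$ indices and $A$ has $K\le d/2$ random unit columns. Let $\theta=(u,w)$ with $|w_j|\approx K^{-1/2}$. The outputs measure the coordinates of $u+Aw$. Every $n/K$ rounds, set one column $A_j$ to zero, so that this vector jumps by $-w_jA_j$.

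A forecaster that stored $A$ has one number to learn. A forecaster that forgot $A_j$ cannot recover it from later inputs, and sees a jump in an unknown direction. When $\tau^2\approx K^2d^2/n$, the jump costs order $d$ whether it is learned or ignored. Each retirement moves the input law by about $\tau/\sqrt d$. Thus $V\approx K^2\sqrt{d/n}$, and the error is $Kd\approx d^{3/4}n^{1/4}V^{1/2}$.

\subsection{Learning Where to Restart}
\paragraph{A hypothetical forecaster}
Fix an \emph{anchor} $\vartheta$ and a small $\nu>0$. A forecaster that learned the current distribution instantly, with a ridge penalty centered at $\vartheta$, would use
\begin{equation}\label{eq:u}
u_t=\arg\min_u\ \|u-\theta_t\|_{\Sigma_t}^2+\nu|u-\vartheta|^2=\theta_t+F_t(\vartheta-\theta_t),\qquad F_t=\nu(\Sigma_t+\nu\Id)^{-1}.
\end{equation}
This target moves with $\Sigma_t$ even if $\theta_t=\theta$ is fixed. Following it with $K$ restarts costs about $Kd+n(V/K)^2$, which gives $d^{2/3}n^{1/3}V^{2/3}$.

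\paragraph{Moving the anchor}
The target would not move if $\vartheta=\theta$. Each necessary restart is therefore evidence against the anchor. We turn this evidence into one linear equation in $\theta$, by taking a weighted sum of the examples around the restart. The anchor has squared residual of order $d$ in this equation, and the coefficient vector has squared norm of order $(n/K)(V/K)^2$. The perceptron argument then bounds the number of necessary restarts by $K\lesssim nV^2/(K^3d)$. This is the value of $K$ found in Section~\ref{sec:retire}.

\section{Non-Stationary Online Regression with Bounded Memory}

\subsection{Restarts with Synthetic Examples}

The forecaster has two parameters, both powers of two: a block length $L\in[d^2,2n]$ and a penalty $\nu\in[1/(4n),1/d]$. Put
\[
\lambda=\nu L,\qquad X_t=x_tx_t^\top+\nu\Id,\qquad N_t=\Sigma_t+\nu\Id .
\]
Time is cut into blocks of length $L$. The anchor is initially $0$ and changes only between blocks. The \emph{dyadic intervals} of a block are obtained by repeated halving. For such an interval $I$, let $I^-$ be the interval of the same length just before it. If $|I|\ge2$, the Haar function $\psi_I$ equals $|I|^{-1/2}$ on the first half of $I$ and $-|I|^{-1/2}$ on the second. We call $I$ \emph{long} if $|I|\ge40d/\nu$.

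Algorithm~\ref{alg} describes one block. There, $c_1$ and then $c_2$ are large absolute constants, and $\phi$ clips to $[-h,h]$, where $h^2=32c_1d\log n$. The final forecaster aggregates the copies of the algorithm for all pairs $(L,\nu)$, together with projected gradient descent for all step sizes $2^{-j}\in[1/n,1]$.

\begin{algorithm}[t]
\caption{One block $\cB$ with anchor $\vartheta$}\label{alg}
\begin{enumerate}
\item \textbf{Restart.} On every dyadic $I$, start from $w=\vartheta$ and run
\[
w_{t+1}=w_t-\tfrac14\big(X_tw_t-y_tx_t-\nu\vartheta\big),\qquad \bar w_I=|I|^{-1}\textstyle\sum_{t\in I}w_t .
\]
\item \textbf{Predict.} Each dyadic $I$ with $I^-\subset\cB$ is an expert, awake during $I$, that predicts $x_t^\top\bar w_{I^-}$ clipped to $[-1,1]$. Aggregate these experts by Lemma~\ref{lem:agg}.
\item \textbf{Synthesize.} For every long dyadic $I$ with $I^-\subset\cB$ and every $i\le k$, use fresh standard Gaussians $\gamma_0\in\R^d$ and $\gamma_s\in\R$ to form the probe
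\[
p_i=\sqrt\nu\,\gamma_0+|I|^{-1/2}\textstyle\sum_{s\in I^-}\gamma_sx_s .
\]
During $I$, run $a_{t+1}=a_t-\frac14(X_ta_t-\psi_I(t)p_i)$ from $a=0$. With $\omega_t=x_t^\top a_t$, accumulate
\[
z_i=\textstyle\sum_{t\in I}\omega_tx_t,\qquad \tilde y_i=\sum_{t\in I}\omega_ty_t,\qquad \varsigma_i^2=\sum_{t\in I}\omega_t^2 .
\]
At the end of $I$, compute
\[
\chi_i=\mathrm{clip}_{[0,1]}\Big(2-\max\Big\{\frac{\|(z_1,\dots,z_k)\|^2}{c_1k\nu|I|},\frac{\varsigma_i^2}{c_1d}\Big\}\Big),\qquad
G_I=\frac1k\sum_{i=1}^k\chi_i\,\phi(z_i^\top\vartheta-\tilde y_i)\,z_i .
\]
\item \textbf{Move the anchor.} Let $G_0=\lambda(\vartheta-\bar w_\cB)$, $G=G_0+\sum_IG_I$ and $\eta=1/(c_2\lambda\log n)$. The next anchor $\vartheta^+$ is the projection of $\vartheta-\eta G$ on the unit ball.
\end{enumerate}
\end{algorithm}

Several ingredients are borrowed. These are iterate averaging \cite{pj,bm}, sleeping experts on dyadic intervals \cite{freund,daniely}, Haar coefficients as a measure of change \cite{bw19}, learning the center of a ridge penalty \cite{denevi}, and rehearsal of synthetic data \cite{robins}. The new part is Step~3, whose weights make the inputs almost cancel except for their drift.

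To state the guarantees, fix a block $\cB$, condition on the past, and fix factors $D_t$ of $\Sigma_t$. Let $\theta^\circ$ be the parameter in the first round of $\cB$, and let $e=\vartheta-\theta^\circ$. For an interval $I$, let $C_I$ and $V_I$ be the sums of $|\theta_t-\theta_{t-1}|$ and of $\|D_t-D_{t-1}\|_{(k)}$ over $t-1,t\in I$. We call $I$ \emph{calm} if
\[
V_I\le\sqrt\nu\qquad\text{and}\qquad C_I\le\varepsilon:=d/\sqrt{\kappa L}\le 1 .
\]
A dyadic $I$ is \emph{regular} if it is long, $I^-\subset\cB$, and $I^-\cup I$ is calm. Define
\[
N_I=N_{\min I},\qquad \Delta_I=\sum_{t\in I}\psi_I(t)F_t,\qquad \ell_I=\nu\sum_{t\in I}e^\top(\Id-F_t)e .
\]
The cost of the block has a part $\beta$ that does not depend on the anchor and a part $\cE$ that does:
\[
q=1+\frac{V_\cB}{\sqrt\nu}+\frac{C_\cB}{\varepsilon},\qquad
\beta=dq+\lambda C_\cB,\qquad
\cE=\ell_\cB+\sum_{I\text{ regular}}\min\big\{d,\|\Delta_Ie\|_{N_I}^2\big\}.
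\]

\begin{lemma}[Error in a block]\label{lem:block}
The expected error of Algorithm~\ref{alg} on $\cB$ is $\tO(\beta+\cE)$.
\end{lemma}

\begin{lemma}[Progress of the anchor]\label{lem:progress}
For an absolute constant $c_3$,
\[
\cE\le c_3\lambda\log^2 n\,\big(|\vartheta-\theta^\circ|^2-\E|\vartheta^+-\theta^\circ|^2\big)+\tO(\beta).
\]
\end{lemma}

Summing over blocks gives the upper bound. All three results are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
The forecaster above depends only on $n$, $d$ and $k$. It uses $O(dk\log^4n)$ bits and $\tO(dk)$ amortized operations per round. Whenever $TV(\theta_{1:n})\le C$ and $TV_k(\Sigma_{1:n})\le V$,
\[
R_n=\tO\Big(d+(\kappa dnC^2)^{1/3}+\min\Big\{d^{3/4}\big(n(1+C)V^2\big)^{1/4},\sqrt{n(1+C)}\Big\}\Big).
\]
\end{theorem}

\paragraph{Discussion:}
No lower bound on the eigenvalues of $\Sigma_t$ is needed, and the input-drift term does not depend on $\kappa$. We do not claim that the factor $\kappa^{1/3}$ in the parameter-drift term is necessary.

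\subsection{Lower Bound}

For a random vector or matrix $Y$, let $\KL(Y\mid T)$ be the expected Kullback--Leibler divergence of the law of $Y$ given $T$ from the standard Gaussian law. The next lemma makes precise the ``jump in an unknown direction'' of Section~\ref{sec:retire}.

\begin{lemma}[Product with a forgotten matrix]\label{lem:forget}
Let $U\in\R^{a\times s}$, $w\in\R^s$ and $T$ have any joint law, with $s\le a$ and $\|U\|\le3\sqrt a$. Then
\[
\KL\big(Uw/\sqrt s\mid T\big)\lesssim a+\frac1s\KL(U\mid T)+\frac as\KL(w\mid T,U).
\]
\end{lemma}

Given $U$, the product $Uw$ has only $s$ degrees of freedom. Given $O(as)$ bits about $U$, it is spread over all $a$ dimensions. We therefore retire about $M/d$ features at a time. To have more retirements than features, we apply the construction again to the jump that each retirement creates. Nested periods appear in the feasibility bounds of \cite{blanchard}, and the use of many copies of $w$ in the proof of Lemma~\ref{lem:forget} is in the spirit of the projection arguments of \cite{ssv,openai}. The proofs are in Appendix~\ref{app:lower}.

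\begin{theorem}\label{thm:lower}
For all $\alpha,\delta>0$ there are $c,d_0>0$ with the following property. Let $d\ge d_0$, $d^2(1+C)\le n\le d^\alpha$, $V\ge0$ and $dk\le M\le d^{2-\delta}$. For every $M$-bit forecaster there is an instance with $\kappa=1$, standard Gaussian noise, $TV(\theta_{1:n})\le C$ and $TV_k(\Sigma_{1:n})\le V$ on which
\[
R_n\ge c\Big(d+(dnC^2)^{1/3}+\min\Big\{d\Big(\frac{k\,n(1+C)V^2}{M}\Big)^{1/4},\sqrt{n(1+C)}\Big\}\Big).
\]
For $k=1$, the instance also satisfies $\sum_tW_2(P_t,P_{t-1})\le V$.
\end{theorem}

\begin{corollary}\label{cor:switch}
Let $\kappa=1$, and suppose that the input law changes at most $S$ times, by arbitrary amounts. For $d$ and $n$ as in Theorem~\ref{thm:lower}, and every $M$ between a large constant times $d\log^4n$ and $d^{2-\delta}$, the minimax error of $M$-bit forecasters is
\[
\tilde\Theta\Big(d+(dnC^2)^{1/3}+\min\big\{dS,\sqrt{n(1+C)}\big\}\Big).
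\]
\end{corollary}

\paragraph{Discussion:}
Taking $M=dk\,\mathrm{polylog}(n)$ gives \eqref{eq:rate}. Below the quadratic threshold, extra memory weakens the norm in which input drift is charged and leaves the exponents unchanged. Corollary~\ref{cor:switch} says that a change of the input law then costs as much as learning the parameter from scratch, until the rate of gradient descent is reached.

If only the Wasserstein length is bounded and $d\ll M\ll d^2$, our two bounds agree in $n$, $C$ and $V$ but differ by a factor up to $(M/d)^{1/4}$. We leave this factor open, as well as superpolynomial horizons.

\small
\normalsize

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Restarts with Synthetic Examples}\label{app:upper}

\subsection{Aggregation}

We use the specialist algorithm of \cite{freund} in the following form.

\begin{lemma}\label{lem:agg}
Consider $m$ experts, each awake on a fixed set of rounds, with predictions $\hat y_{t,i}\in[-1,1]$. Start all weights at $1$. Predict the weighted mean of the awake experts, or $0$ if there is none. Multiply each awake weight by $\exp(\gamma[(y_t-\hat y_t)^2-(y_t-\hat y_{t,i})^2])$, where $\gamma=1/40$. On the awake rounds of any expert, the expected error exceeds that expert's by at most $40\log m$.
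\end{lemma}

\begin{proof}
Let $\delta_i=\hat y_{t,i}-\hat y_t$. Integrating over $Z_t$, the multiplier has mean at most $e^{\xi_i}$, where
\[
\xi_i=2\gamma\delta_i(x_t^\top\theta_t-\hat y_t)-(\gamma-2\gamma^2)\delta_i^2,\qquad |\xi_i|\le6\gamma|\delta_i|\le1 .
\]
We have $e^{\xi_i}\le1+\xi_i+\xi_i^2$, the $\delta_i$ have weighted mean zero, and $38\gamma^2\le\gamma$. So the total weight is a supermartingale. By Jensen's inequality, each final log-weight has mean at most $\log m$. This mean is $\gamma$ times the excess error.
\end{proof}

\subsection{Estimates for the recursions}

If $s,t$ lie in a calm interval, then $\|v\|_{N_t}\le\|v\|_{N_s}+\sqrt\nu|v|$, so $N_t\preceq4N_s$. We use this without comment. We also use the identities
\begin{equation}\label{eq:ell}
\Sigma_tF_t=\nu(\Id-F_t),\qquad \ell_I=\sum_{t\in I}\big(\|F_te\|_{\Sigma_t}^2+\nu|(\Id-F_t)e|^2\big).
\end{equation}

\begin{lemma}\label{lem:res}
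For all $s,t$,
\[
\|N_t^{1/2}(F_t-F_s)\|_{(k)}\le2\|D_t-D_s\|_{(k)},\qquad \|F_t-F_s\|\le2\|D_t-D_s\|_{(k)}/\sqrt\nu .
\]
Moreover $\|N_I^{1/2}\Delta_I\|_{(k)}\le2\sqrt{|I|}\,V_I$.
\end{lemma}

\begin{proof}
Let $E=D_s-D_t$. Then $F_t-F_s=\nu N_t^{-1}(D_t^\top E+E^\top D_s)N_s^{-1}$. The first two claims follow from $\|D_rN_r^{-1/2}\|\le1$ and $\|N_r^{-1/2}\|\le\nu^{-1/2}$. For the third, write $\Delta_I=\sum_t\psi_I(t)(F_t-F_{\min I})$.
\end{proof}

\begin{lemma}\label{lem:energy}
Run $a_{t+1}=a_t-\frac14(X_ta_t-f_t)$ on an interval $I$ from $a=0$. Suppose that $(f_t)$ is independent of the inputs of $I$ and $\E\|f_t\|^2_{N_t^{-1}}\le b$ for all $t\in I$. Then $\sum_{t\in I}\E\|a_t\|_{N_t}^2\le8b|I|$, and $\E|a_t|^2\le8b/\nu$ for all iterates. The same holds if $I$ is traversed backward.
\end{lemma}

\begin{proof}
Since $0\preceq X_t\preceq2\,\Id$,
\[
|a_{t+1}|^2\le|a_t|^2-\tfrac14a_t^\top X_ta_t+\tfrac12a_t^\top f_t+\tfrac18|f_t|^2 .
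\]
The matrix $X_t$ is independent of $a_t$ and has mean $N_t$. Also $\frac12a^\top f\le\frac18\|a\|_{N_t}^2+\frac12\|f\|^2_{N_t^{-1}}$ and $|f|^2\le2\|f\|_{N_t^{-1}}^2$. Hence
\[
\E|a_{t+1}|^2\le\E|a_t|^2-\tfrac18\E\|a_t\|_{N_t}^2+b .
\]
Summing gives the first claim. Induction with $N_t\succeq\nu\Id$ gives the second.
\end{proof}

\begin{lemma}\label{lem:track}
Let $\bar u_I$ be the average over $I$ of the targets \eqref{eq:u}. If $C_I\le1$, then
\[
|\E\bar w_I-\bar u_I|\lesssim\frac{1+V_I/\sqrt\nu}{\nu|I|},\qquad \E|\bar w_I-\E\bar w_I|^2\lesssim\frac d{\nu|I|}.
\]
If $I$ is calm, then $|I|\,\E\|\bar w_I-\bar u_I\|_{N_I}^2\lesssim d$.
\end{lemma}

\begin{proof}
\emph{Bias.} Let $\mu_t=\E w_t$, $\delta_t=\mu_t-u_t$ and $\delta_t'=(\Id-N_t/4)\delta_t$. Then $\delta_{t+1}=\delta_t'-(u_{t+1}-u_t)$. The first $\delta_t$ has norm at most $2$. By Lemma~\ref{lem:res}, the variation of $u_t$ on $I$ is at most $C_I+4V_I/\sqrt\nu$. With $\Lambda=3+4V_I/\sqrt\nu$, telescoping gives $|\delta_t|\le\Lambda$ and $\sum_t(|\delta_t|-|\delta_t'|)\le\Lambda$. Therefore
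\[
\frac\nu4\sum_{t\in I}|\delta_t|\le\Lambda,\qquad \frac14\sum_{t\in I}\|\delta_t\|_{N_t}^2\le\sum_{t\in I}\big(|\delta_t|^2-|\delta'_t|^2\big)\le2\Lambda^2 .
\]
These are the required bounds on the bias.

\emph{Variance.} From $\mu_{t+1}-\theta_t=(\Id-N_t/4)(\mu_t-\theta_t)+\frac\nu4(\vartheta-\theta_t)$ we get $|\mu_{t+1}-\theta_t|\le\max\{|\mu_t-\theta_t|,2\}$. So $|\mu_t-\theta_t|\le3$ on $I$. Let $\zeta_t$ be the centered version of $x_t(y_t-x_t^\top\mu_t)$. Then $\E[\zeta_t\zeta_t^\top]\preceq10\Sigma_t$ and
\[
w_{t+1}-\mu_{t+1}=(\Id-X_t/4)(w_t-\mu_t)+\zeta_t/4 .
\]
For a fixed vector $f$, unrolling gives $\sum_tf^\top(w_t-\mu_t)=\sum_ta_t^\top\zeta_t$, where $a_{\max I}=0$ and $a_{t-1}=a_t-\frac14(X_ta_t-f)$. The vector $a_t$ depends only on inputs after round $t$, so the terms are orthogonal. Lemma~\ref{lem:energy} yields
\[
\mathrm{Var}(f^\top\bar w_I)\le\frac{80}{|I|}\max_{t\in I}\|f\|_{N_t^{-1}}^2 .
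\]
Sum over the columns $f$ of $\Id$, or of $N_I^{1/2}$ in the calm case.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

We first show that the expected error on a calm dyadic interval $W$ is
\begin{equation}\label{eq:window}
\tO\Big(d+\nu|W|C_\cB+\ell_W+\sum_{I\subseteq W}\|\Delta_Ie\|_{N_I}^2\Big),
\end{equation}
where the sum is over dyadic intervals of length at least $2$.

The first round of $W$ costs at most $4$. The rest of $W$ is a union of dyadic intervals $I$ of lengths $1,2,4,\dots$, each with $I^-\subset W$. Let $\bar g$ be the average of $F_te$ over $W$, and let $v=\theta_{\min W}+\bar g$. By Lemma~\ref{lem:track} and the triangle and Jensen inequalities, the expected error of expert $I$ is
\[
\lesssim d+\sum_{t\in W}\|u_t-v\|_{N_W}^2+\sum_{t\in W}\|u_t-\theta_t\|_{\Sigma_t}^2 .
\]
Now $u_t=\theta_t+F_te+F_t(\theta^\circ-\theta_t)$, and
\[
\|F_t(\theta^\circ-\theta_t)\|_{N_t}^2\le\nu|\theta^\circ-\theta_t|^2\le2\nu C_\cB,\qquad
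\|\theta_t-\theta_{\min W}\|_{N_W}^2\le\frac{2\kappa}d\varepsilon^2=\frac{2d}L .
\]
Parseval's identity gives $\sum_{t\in W}\|F_te-\bar g\|_{N_W}^2=\sum_{I\subseteq W}\|\Delta_Ie\|_{N_W}^2$. With \eqref{eq:ell} and Lemma~\ref{lem:agg}, this proves \eqref{eq:window}.

Mark a dyadic interval if it is not calm, or if it is long and not regular, or if it is regular with $\|\Delta_Ie\|_{N_I}^2>d$. For each length there are $O(q)$ intervals of the first two kinds. In total there are at most $\cE/d$ of the third kind. Singletons are never marked, so the maximal dyadic intervals that contain no marked interval partition $\cB$. Each member other than $\cB$ has a parent containing a marked interval. The partition therefore has $\tO(q+\cE/d)$ members.

Sum \eqref{eq:window} over the partition. The long intervals $I$ contribute at most $\cE$. Every other $I$ is calm and has $|I|<40d/\nu$, so Lemma~\ref{lem:res} gives
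\[
\|\Delta_Ie\|_{N_I}^2\le16|I|V_I^2\lesssim dV_I/\sqrt\nu .
\]
These intervals contribute $O(dq)$ for each length. The remaining terms sum to $\tO(\beta+\cE)$. \qed

\subsection{Proof of Lemma~\ref{lem:progress}}

We first show that the synthetic examples detect the Haar coefficients.

\begin{lemma}\label{lem:probe}
If $c_1$ is large enough, then for every regular $I$ and every $i\le k$,
\[
\min\{d,\|\Delta_Ie\|_{N_I}^2\}\lesssim\E\big[\chi_i\min\{d,(z_i^\top e)^2\}\big]+\ell_I+V_I/\sqrt\nu .
\]
\end{lemma}

\begin{proof}
Write $I=[t_0,t_1]$. Given the inputs of $I^-$, the probes are independent Gaussians with covariance $\hat N=|I|^{-1}\sum_{s\in I^-}X_s$. Put $\bar N=\E\hat N$. As $\bar N\preceq4N_t$ on $I$, Lemma~\ref{lem:energy} applies with $b=4d/|I|$ and gives
\begin{equation}\label{eq:a}
\E\varsigma_i^2\le32d,\qquad \E|a_t|^2\le1 .
\end{equation}
By \eqref{eq:ell}, $x_tx_t^\top=(\Id-F_t)X_t+F_t(x_tx_t^\top-\Sigma_t)$. Also $X_ta_t=\psi_I(t)p_i-4(a_{t+1}-a_t)$. Substitute both in $z_i=\sum_tx_tx_t^\top a_t$ and sum by parts. This gives $z_i=-\Delta_Ip_i+\rho_i$, where
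\[
\rho_i=-4(\Id-F_{t_1})a_{t_1+1}-4\sum_{t_0<t\le t_1}(F_t-F_{t-1})a_t+\sum_{t\in I}F_t(x_tx_t^\top-\Sigma_t)a_t .
\]
The middle term has $L^2$ norm at most $8V_I/\sqrt\nu\le8$. The last term is a martingale. Its second moment is at most $\E\varsigma_i^2$, and that of its inner product with $e$ is at most $\sum_t\E|a_t|^2\,\|F_te\|_{\Sigma_t}^2\le\ell_I$. For the first term, \eqref{eq:ell} and Lemma~\ref{lem:res} give $|(\Id-F_{t_1})e|^2\lesssim\ell_I/(\nu|I|)+V_I^2/\nu$. Hence
\begin{equation}\label{eq:rho}
\E|\rho_i|^2\lesssim d\le\nu|I|,\qquad \E(\rho_i^\top e)^2\lesssim\ell_I+V_I/\sqrt\nu .
\end{equation}

Next, by independence and $x_s^\top\bar N^{-1}x_s\le1/\nu$,
\[
\E\|\bar N^{-1/2}\hat N\bar N^{-1/2}-\Id\|_F^2\le\frac1{|I|^2}\sum_{s\in I^-}\E(x_s^\top\bar N^{-1}x_s)^2\le\frac d{\nu|I|}\le\frac1{40}.
\]
So $N_I/8\preceq\hat N\preceq6N_I$ with probability at least $0.9$. Given such an $\hat N$, we have $(p_i^\top\Delta_Ie)^2\ge\|\Delta_Ie\|_{N_I}^2/800$ with probability at least $0.9$. For a standard Gaussian $d\times k$ matrix $\Omega$ and a fixed matrix $B$, we have $\E\|B\Omega\|\le\|B\|_F+\sqrt k\|B\|$ \cite[Proposition 10.1]{hmt}. With Lemma~\ref{lem:res}, the conditional mean of $\|\Delta_I(p_1,\dots,p_k)\|$ is thus $O(\sqrt{k\nu|I|})$.

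Apply Markov's inequality to this norm, to $\sum_j|\rho_j|^2$ and to $\varsigma_i^2$. For large $c_1$, with probability at least $1/2$, both $\chi_i=1$ and the lower bound on $(p_i^\top\Delta_Ie)^2$ hold. Therefore
\[
\min\{d,\|\Delta_Ie\|_{N_I}^2\}\lesssim\E\big[\chi_i\min\{d,(p_i^\top\Delta_Ie)^2\}\big].
\]
Conclude with $p_i^\top\Delta_Ie=\rho_i^\top e-z_i^\top e$ and \eqref{eq:rho}.
\end{proof}

We now prove Lemma~\ref{lem:progress}. By Lemma~\ref{lem:res}, $\cE\lesssim\lambda\log n$. The claim is thus immediate if $\beta>\lambda$. Assume $\beta\le\lambda$, so that $q\le\lambda$ and $C_\cB\le1$.

\paragraph{The term $G_0$.}
By Lemma~\ref{lem:track}, $G_0$ has total variance $O(\lambda d)$, and its mean is within $O(q)$ of $\nu\sum_{t\in\cB}(\Id-F_t)(e+\theta^\circ-\theta_t)$. Using $0\preceq\Id-F_t\preceq\Id$ and \eqref{eq:ell},
\begin{equation}\label{eq:g0}
\E[G_0^\top e]\ge\tfrac12\ell_\cB-O(\beta),\qquad \E|G_0|^2\lesssim\lambda(\ell_\cB+\beta).
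\end{equation}

\paragraph{The terms $G_I$.}
Let $I=[t_0,t_1]$ be any interval used in Step~3, regular or not. Let $\mathcal G$ be generated by the inputs and the probes. Condition on $\mathcal G$ and take $i$ with $\chi_i>0$. The variable $\xi=\sum_t\omega_tZ_t$ is centered and sub-Gaussian, with variance proxy at most $2c_1d=h^2/(16\log n)$.

The function $\bar\phi(r)=\E[\phi(r-\xi)\mid\mathcal G]$ is nondecreasing and $1$-Lipschitz. By Chebyshev's inequality, its slope is at least $1/2$ on $[-h/2,h/2]$. The sub-Gaussian tail bound gives $|\bar\phi(0)|\le hn^{-4}$. So $\bar\phi$ has a zero $r_0$ with $|r_0|\le2hn^{-4}$. Put
\[
f_i=\E[\phi(z_i^\top\vartheta-\tilde y_i)\mid\mathcal G],\qquad b_i=z_i^\top(\theta^\circ-\theta_{t_0}),\qquad b_i'=\sum_{t\in I}\omega_tx_t^\top(\theta_{t_0}-\theta_t)-r_0 .
\]
Then $f_i=\bar\phi(r_0+r)$ with $r=z_i^\top e+b_i+b_i'$. Hence $f_i$ has the sign of $r$, and $\frac12\min\{|r|,h/4\}\le|f_i|\le\min\{|r|,h\}$. It follows that
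\begin{equation}\label{eq:huber}
f_i\,z_i^\top e\ge\tfrac12f_i^2-b_i^2-h|b_i'|,\qquad \min\{d,(z_i^\top e)^2\}\lesssim f_i^2+b_i^2+h|b_i'| .
\end{equation}

\paragraph{The effect of parameter drift.}
The definition of $\chi_i$ gives $k^{-1}\sum_i\chi_ib_i^2\le2c_1\nu|I|C_\cB$. To bound $b_i'$, put $\delta_t=\theta_{t_0}-\theta_t$ and define
\[
v_{t_1+1}=0,\qquad v_t=(\Id-X_t/4)v_{t+1}+\tfrac14x_tx_t^\top\delta_t .
\]
Unrolling gives $\sum_t\omega_tx_t^\top\delta_t=p_i^\top\sum_t\psi_I(t)v_{t+1}$. Since $v_t-\delta_t=(\Id-X_t/4)(v_{t+1}-\delta_t)-\frac\nu4\delta_t$, we have $|v_t-\delta_t|\le\max\{|v_{t+1}-\delta_t|,C_I\}$. Hence $|v_t|\le3C_I$. The probe is independent of $(v_t)$, and $\E[p_ip_i^\top]\preceq(2\kappa/d)\Id$. So
\[
\E[\chi_i|b_i'|]\lesssim\sqrt{\kappa|I|/d}\;C_I+hn^{-4}.
\]
Summing over the intervals of each length, and using $\sqrt{\kappa L}\,C_\cB\le dq$,
\begin{equation}\label{eq:bias}
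\sum_I\frac1k\sum_i\E\big[\chi_i(b_i^2+h|b_i'|)\big]=\tO(\beta).
\end{equation}

\paragraph{Conclusion.}
Let $\Gamma_I=k^{-1}\sum_i\chi_if_i^2$ and $\Gamma=\ell_\cB+\sum_I\E\Gamma_I$. By \eqref{eq:g0}, \eqref{eq:huber}, \eqref{eq:bias} and Lemma~\ref{lem:probe},
\begin{equation}\label{eq:first}
\E[G^\top e]\ge\tfrac12\Gamma-\tO(\beta),\qquad \cE\lesssim\Gamma\log n+\tO(\beta).
\end{equation}
The definition of $\chi_i$ gives $|G_I|^2\le2c_1\nu|I|h^2$ and $|\E[G_I\mid\mathcal G]|^2\le2c_1\nu|I|\Gamma_I$. For intervals of a given length, the $G_I$ are independent given $\mathcal G$, and $\sum_I\nu|I|\le\lambda$. By Cauchy--Schwarz, their sum has second moment at most $2c_1\lambda(h^2+\sum_I\E\Gamma_I)$. There are $O(\log n)$ lengths, so
\[
\E|G|^2\lesssim\lambda\log n\,\big(\Gamma+\tO(\beta)\big).
\]
Projection does not increase the distance to $\theta^\circ$. For large $c_2$ we obtain
\[
\E|\vartheta^+-\theta^\circ|^2\le|e|^2-2\eta\E[G^\top e]+\eta^2\E|G|^2\le|e|^2-\tfrac12\eta\Gamma+\eta\,\tO(\beta).
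\]
Together with the second inequality of \eqref{eq:first}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Projected gradient descent with step $\gamma\le1$ satisfies
\[
\E|w_{t+1}-\theta_t|^2\le\E|w_t-\theta_t|^2-\gamma\E\|w_t-\theta_t\|_{\Sigma_t}^2+\gamma^2 .
\]
Its error is therefore $O((1+C)/\gamma+\gamma n)$, which is $O(\sqrt{n(1+C)})$ for the best step in the grid. Set
\[
K=\max\Big\{1+C,\ (\kappa nC^2/d^2)^{1/3},\ \big(n(1+C)V^2/d\big)^{1/4}\Big\}.
\]
By Lemma~\ref{lem:agg} and $dC\le(dnC^2)^{1/3}$, it suffices to find a copy of Algorithm~\ref{alg} with error $\tO(Kd)$ when $Kd\le\sqrt{n(1+C)}$.

Take $L\in[n/K,2n/K)$, and let $\nu$ be the largest power of two not exceeding $Kd/((1+C)L)$. Then $L\ge d^2$ and $1/(4n)\le\nu\le1/d$, so this pair is in the grid. Moreover
\[
V/\sqrt\nu\le2K,\qquad C/\varepsilon\le2K,\qquad \lambda(1+C)\le Kd .
\]
Use factors $D_t$ that attain \eqref{eq:tvk}, and complete the last block by repeating $(P_n,\theta_n)$. There are at most $K+1$ blocks, so $\sum_\cB\beta\lesssim Kd$. Replacing $\theta^\circ$ by the first parameter of the next block changes $|\vartheta^+-\theta^\circ|^2$ by at most four times the distance between the two. Lemma~\ref{lem:progress} therefore telescopes to
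\[
\sum_\cB\E\,\cE=\tO\big(\lambda(1+C)+Kd\big)=\tO(Kd).
\]
Lemma~\ref{lem:block} gives the error bound.

\paragraph{Memory and time.}
There are $O(\log^2n)$ copies. Each stores $O(k)$ vectors for each dyadic length and one running sum for $G$. This makes $O(dk\log^3n)$ numbers. The operator norm in Step~3 is computed once per long interval, which fits within the stated amortized time.

Round the stored numbers to multiples of $n^{-c}$, for a large constant $c$, keeping the anchor in the unit ball. They are all bounded by $n^{O(1)}$ unless a noise or a Gaussian draw exceeds $n$. On that exponentially unlikely event we truncate them, at negligible cost since predictions and anchors are bounded. Given the anchor, the recursions of a block are sums and non-expansive maps, and $\chi_i$ and $\phi$ are Lipschitz. So the expert predictions and $\vartheta^+$ change by $n^{O(1)-c}$. In Lemma~\ref{lem:agg} we store log-weights, and rounding them adds $O(n^{1-c})$ to the bound. Lemmas~\ref{lem:block} and~\ref{lem:progress} hold for every anchor, so they remain valid. The same is true of the bound for gradient descent. Thus $O(\log n)$ bits per number suffice. \qed

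\section{Lower Bound}\label{app:lower}

We draw the instance at random and bound the average error. We may thus fix the seed and assume that the forecaster is deterministic. Write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information. For $Y\in\R^a$ we use the standard facts
\begin{align}
\KL(Y\mid T)&=\tfrac12\E|Y|^2+\tfrac a2\log(2\pi)-\mathsf h(Y\mid T),\label{eq:k1}\\
\KL(Y\mid T,T')&=\KL(Y\mid T)+\mathsf I(Y;T'\mid T),\label{eq:k2}\\
\KL(Y,Y'\mid T)&=\KL(Y\mid T)+\KL(Y'\mid T,Y),\label{eq:k3}\\
\E|Y|^2&\le4\KL(Y\mid T)+2a.\label{eq:k4}
\end{align}
The last one is the Donsker--Varadhan inequality applied to $|Y|^2/4$.

\subsection{Proof of Lemma~\ref{lem:forget}}

Assume that the right-hand side is finite, and put $b=\KL(w\mid T,U)$ and $r=\lceil s/2\rceil$. Given $(T,U)$, draw independent copies $W=(w^1,\dots,w^r)$ of $w$. By \eqref{eq:k2}, $\mathsf I(U;W\mid T)\le\KL(W\mid T,U)=rb$. Hence $\KL(U\mid T,W)\le\KL(U\mid T)+rb$.

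Let $o_1,\dots,o_r$ be the Gram--Schmidt orthonormalization of $W$. Let $\rho_i$ be the distance from $w^i$ to the span of the earlier copies. For fixed $W$, the map $U\mapsto(Uo_1,\dots,Uo_r)$ preserves standard Gaussian laws. Data processing, \eqref{eq:k3} and \eqref{eq:k1} give
\[
\sum_{i=1}^r\mathsf h(Uo_i\mid T,W,Uo_{<i})\ge-\KL(U\mid T)-rb .
\]
Given $(W,Uo_{<i})$, the vector $Uw^i$ is a translate of $\rho_iUo_i$. Each triple $(T,U,w^i)$ has the law of $(T,U,w)$, and conditioning reduces entropy. Averaging over $i$,
\[
\mathsf h(Uw/\sqrt s\mid T)\ge-\frac1r\KL(U\mid T)-b-\frac ar\sum_{i=1}^r\E\log\frac{\sqrt s}{\rho_i}.
\]

If $w^i$ were standard Gaussian, $\rho_i$ would be the norm of a standard Gaussian vector of dimension at least $s/2$. It would satisfy $\mathbb P(\rho_i\le x\sqrt s)\le(cx)^{s/2}$ for an absolute constant $c$, and hence $\E(\sqrt s/\rho_i)^{s/4}\le2c^{s/4}$. The Donsker--Varadhan inequality, applied given $(T,U,w^{<i})$, therefore yields $\E\log(\sqrt s/\rho_i)\lesssim1+b/s$ under the true law.

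Finally, $\E|Uw|^2/s\le9(a/s)(4b+2s)$ by \eqref{eq:k4}. Substituting in \eqref{eq:k1} proves the lemma. \qed

\subsection{The error in one epoch}

\begin{lemma}\label{lem:epoch}
Consider $L$ rounds with parameter $\theta$ and inputs $x_t=\tau Q^\top e_{i_t}$, where $Q\in\R^{m\times d}$ and the $i_t$ are i.i.d.\ uniform in $\{1,\dots,m\}$. Let $L\tau^2\sigma^2=m$. Let $H$ and $Y\in\R^m$ be such that $H$ determines $Q$, the initial state of the forecaster, and $Q\theta-\sigma Y$. If the indices and the standard Gaussian noises are independent of $(H,Y)$, the expected error on these rounds is at least
\[
m\exp\big(-1-2\KL(Y\mid H)/m\big).
\]
\end{lemma}

\begin{proof}
Let $O$ collect the pairs $(i_t,y_t)$. Comparing the law of $O$ with its law when $Y=0$ gives $\mathsf I(Y;O\mid H)\le L\tau^2\sigma^2\E|Y|^2/(2m)=\E|Y|^2/2$. By \eqref{eq:k1},
\[
\mathsf h(Y\mid H,O)\ge\tfrac m2\log(2\pi)-\KL(Y\mid H).
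\]
In round $t$, the predictions for the $m$ possible inputs define an estimate $\hat Y$ of $Y$. It is a function of $H$ and the earlier pairs, and the expected error of the round is $\tau^2\sigma^2\E|\hat Y-Y|^2/m$. Since Gaussians maximize entropy, $\E|\hat Y-Y|^2/m\ge\exp(-1-2\KL(Y\mid H)/m)$. Sum over the rounds.
\end{proof}

\subsection{Nested retirements}

From here on, $\lesssim$ and $\asymp$ may hide constants depending on $\alpha$ and $\delta$. Set
\[
P=\lceil\alpha/\delta\rceil,\qquad s=\lceil M/d\rceil\ge k,\qquad J=\Big\lfloor\frac d{(P+1)s}\Big\rfloor,\qquad m=Js .
\]
For large $d$ we have $J\ge d^{\delta/2}$, $J^P\ge\sqrt n$ and $m\asymp d$. In particular $M/s\lesssim m$.

Fix integers $1\le p\le P$ and $1\le J'\le J$. Consider the tree whose root has level $p$ and $J'$ children, whose other inner nodes have $J$ children, and whose leaves have level $0$. It has $K_0=J'J^{p-1}$ leaves.

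Give each node of level $l\ge1$ an independent matrix $\mathbf U=(U_1,U_2,\dots)$, with one $lm\times s$ block per child. It is standard Gaussian conditioned on $\|\mathbf U\|\le3\sqrt{lm}$. This event has probability at least $1/2$, so $\KL(\mathbf U)\le\log2$. Let $A_j$ be $\mathbf U/\sqrt m$ with its first $j$ blocks set to zero.

Each node $v$ also has a matrix $Q_v$. At the root, it selects the first $pm+J's\le d$ coordinates. The $j$-th child of a node $v$ of level $l$ has the matrix $(\Id_{lm},A_j)\,Q_v$. A non-root node of level $l$ thus has $(l+1)m$ rows, and $\|Q_v\|\lesssim1$.

To define the parameter, draw $W=(W^1,\dots,W^{J'})$ uniformly in $[-1,1]^{J's}$. With the matrix $A_0$ of the root, put
\[
\sigma=\frac1{4\sqrt{pm}},\qquad w=\sigma\sqrt{J/J'}\;W,\qquad \theta=(-A_0w,\ w,\ 0)\in\R^d .
\]
Then $|\theta|\le1$. The leaves are visited from left to right, for $L$ rounds each. In leaf $v$, the input is $\tau$ times a uniformly chosen row of $Q_v$. Put $\sigma_l=\sigma(J'J^{p-1-l})^{-1/2}$ for $0\le l<p$.

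\begin{lemma}\label{lem:nested}
For each non-root node $v$, of level $l$, there are random variables $H_v$ and $Y_v\in\R^{(l+1)m}$ such that:
\begin{enumerate}
\item[(a)] $H_v$ determines $Q_v$, the state of the forecaster when $v$ begins, and $Q_v\theta-\sigma_lY_v$;
\item[(b)] $(H_v,Y_v)$ is independent of the matrices $\mathbf U$, the row indices and the noises of the subtree of $v$;
\item[(c)] the average of $\KL(Y_v\mid H_v)$ over the nodes of each level is $\lesssim m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We descend the tree. For a given node, let $\mathsf{mem}_j$ be the state of the forecaster when its $j$-th child begins. Conditioning on $\mathsf{mem}_j$ increases any $\KL$ by at most $M$.

\emph{Children of the root.} For the $j$-th child $v_j$, we have $Q_{v_j}\theta=b_j$, where $b_j=-\sigma_{p-1}\sum_{i\le j}U_iW^i/\sqrt s$. Take
\[
Y_{v_j}=-U_jW^j/\sqrt s,\qquad H_{v_j}=(U_{>j},b_{j-1},\mathsf{mem}_j).
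\]
Properties (a) and (b) hold. The earlier data depend on $W$ only through $W^{<j}$, so $W^j$ is independent of $(H_{v_j},U_j)$. Hence $\KL(W^j\mid H_{v_j},U_j)\le s$. Also
\[
\KL(U_j\mid H_{v_j})\le\KL\big(U_j\mid (U_i)_{i\ne j},W^{<j}\big)+M\le\log2+M .
\]
Lemma~\ref{lem:forget} gives (c).

\emph{Induction.} Let $v$ be a non-root node of level $l\ge1$, and put $b=\KL(Y_v\mid H_v)$. Split $Y_v=(Y^0,Y^1,\dots,Y^J)$ with $Y^0\in\R^{lm}$ and $Y^j\in\R^s$ for $j\ge1$. Define
\[
B_j=Y^0+m^{-1/2}\sum_{i>j}U_iY^i,\qquad 0\le j\le J .
\]
For the $j$-th child $v_j$, the vector $Q_{v_j}\theta-\sigma_lB_j$ is determined by $(H_v,U_{>j})$. Take
\[
Y_{v_j}=-U_jY^j/\sqrt s,\qquad H_{v_j}=(H_v,U_{>j},B_{j-1},\mathsf{mem}_j).
\]
Since $\sigma_l(B_j-B_{j-1})=\sigma_{l-1}Y_{v_j}$, properties (a) and (b) hold.

The matrix $\mathbf U$ of $v$ is independent of $(H_v,Y_v)$, and the map $Y_v\mapsto(B_j,Y^{1:J})$ has determinant one. By \eqref{eq:k1} and \eqref{eq:k4}, for every $j$,
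\begin{equation}\label{eq:shear}
\KL(B_j,Y^{1:J}\mid H_v,\mathbf U)\le b+\tfrac12\E|B_j|^2\lesssim b+m .
\end{equation}
We draw two consequences. First, $\mathsf I(U_j;B_{j-1}\mid H_v,U_{>j})\le\KL(B_{j-1}\mid H_v,\mathbf U)\lesssim b+m$. So
\begin{equation}\label{eq:klu}
\KL(U_j\mid H_{v_j})\lesssim b+m+M .
\end{equation}
Second, the tuple $(H_v,\mathbf U,B_0,Y^{1:j-1})$ determines $B_1,\dots,B_{j-1}$. Together with independent randomness from the earlier subtrees, it determines all data of $v_1,\dots,v_{j-1}$, and therefore $(H_{v_j},U_j)$. Data processing, \eqref{eq:k3} and \eqref{eq:shear} give
\begin{equation}\label{eq:kly}
\sum_{j=1}^J\KL(Y^j\mid H_{v_j},U_j)\le\KL(Y^{1:J}\mid H_v,\mathbf U,B_0)\lesssim b+m .
\end{equation}
Apply Lemma~\ref{lem:forget} with $a=lm$, and average over $j$ using \eqref{eq:klu} and \eqref{eq:kly}:
\[
\frac1J\sum_{j=1}^J\KL(Y_{v_j}\mid H_{v_j})\lesssim m+\frac{b+m+M}s+\frac m{Js}(b+m)\lesssim b+m .
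\]
There are at most $P$ levels, so (c) follows.
\end{proof}

Choose $\tau$ so that $L\tau^2\sigma_0^2=m$, that is, $\tau^2\asymp d^2K_0/L$. By Lemmas~\ref{lem:epoch} and~\ref{lem:nested} and Jensen's inequality, the expected error on the tree is $\gtrsim K_0d$, whatever the initial state.

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the bound separately for the first two terms and for the third. In both constructions, leftover rounds repeat the last input law and parameter.

\paragraph{Parameter drift.}
This part is the usual construction with independent segments; compare \cite{li}. Let the inputs be uniform basis vectors. Use $N=\max\{1,\lfloor(nC^2/(8d^2))^{1/3}\rfloor\}$ segments of length $L=\lfloor n/N\rfloor\ge d^2$. On each, draw a fresh $Y$ uniformly in $[-1,1]^d$ and set $\theta=\sqrt{d/L}\,Y$. Then $|\theta|\le1$, the variation is at most $2(N-1)d/\sqrt L\le C$, and the inputs do not drift. Lemma~\ref{lem:epoch} with $Q=\Id$ and $\tau=1$ gives error $\gtrsim Nd\gtrsim d+(dnC^2)^{1/3}$.

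\paragraph{Input drift.}
Concatenate $N=1+\lfloor C/2\rfloor$ independent trees, each with its own parameter. The variation of the parameter is at most $C$. Let $K=NK_0$ and $L=\lfloor n/K\rfloor$, so that $\tau\asymp Kd/\sqrt{nN}$. The expected error is $\gtrsim Kd$. It remains to choose $K$.

In leaf $v$ we take $D_t=\tau Q_v/\sqrt m$, padded with zero rows. The conditions $|x_t|\le1$ and $\Sigma_t\preceq\Id/d$ hold if $K\le c'\sqrt{nN}/d$, for a small constant $c'$ depending on $\alpha$ and $\delta$.

Let $J_1$ be the number of children of a node of level $1$. The matrices of consecutive sibling leaves differ by a matrix of rank at most $s$. There are at most $K/J_1$ other transitions, and for these the difference has rank at most $J_1s$. Indeed, if $p\ge2$ this is the number $m$ of rows, and if $p=1$ it is the number of columns of $A_j$. All differences have operator norm $\lesssim1$. Since $s\ge k$,
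\[
\sum_t\|D_t-D_{t-1}\|_{(k)}\lesssim\frac\tau{\sqrt m}\Big(K\sqrt{\frac sk}+\frac K{J_1}\sqrt{\frac{J_1s}k}\Big)\lesssim K^2\sqrt{\frac M{knN}} .
\]
Coupling the row indices gives $W_2(P_t,P_{t-1})\le\|D_t-D_{t-1}\|_F$. So for $k=1$ the same bound holds for the Wasserstein length. After decreasing $c'$, all constraints therefore hold surely when
\[
K\le K_*:=c'\min\Big\{\Big(\frac{knNV^2}M\Big)^{1/4},\frac{\sqrt{nN}}d\Big\}.
\]
If $K_*\ge N$, then $1\le K_*/N\le J^P$, and we can choose $p$ and $J'$ with $K_*/2\le K\le K_*$. The error is then $\gtrsim K_*d$. If $K_*<N$, then $K_*d\le d(1+C)\le d+(dnC^2)^{1/3}$, and the first construction already gives error $\gtrsim K_*d$. Since $N\asymp1+C$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:switch}}

For the lower bound, the input law in the last construction changes at most $K-1$ times. Repeat the argument with $k=1$ and $K_*=\min\{S+1,c'\sqrt{nN}/d\}$.

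For the upper bound, take $k=1$, $D_t=\Sigma_t^{1/2}$ and $K=\max\{1+C,(nC^2/d^2)^{1/3}\}$. Consider the copy of Algorithm~\ref{alg} with $L\in[n/K,2n/K)$ and $\nu=1/L$. Partition each block into maximal dyadic intervals $W$ on which the input law is constant and $C_W\le\varepsilon$. There are $\tO(K+S)$ of them in total. Each is calm, has $\ell_W\le4$, and has $\Delta_I=0$ for all $I\subseteq W$. By \eqref{eq:window}, the error is $\tO(d(K+S))$. Aggregation with gradient descent gives the minimum with $\sqrt{n(1+C)}$. \qed

\end{document}
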